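\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\lambda}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cork}{cork}
\DeclareMathOperator{\hr}{hrk}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimal Bases and Minimal Indices of Discrete Random Polynomial Matrices with Large Null-Spaces}
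\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic real or complex polynomial matrix of size $m\times(m+n)$ and degree $d$ has full-Sylvester-rank: it is a minimal basis with all its row degrees equal to $d$, and its $n$ right minimal indices differ by at most one. Genericity gives no information when the coefficients come from a small alphabet, since all the admissible matrices might then lie in the exceptional set. We prove that two symbols are enough as soon as $n$ is large, however large $m$ and $d$ are. If the coefficients are independent random signs, the matrix has full-Sylvester-rank with probability at least $1-C\log(2n)/\sqrt n$, where $C$ is an absolute constant. This extends Koml\'os's theorem on the nonsingularity of random sign matrices to block Sylvester matrices with arbitrarily many blocks. We prove similar bounds for sparse coefficients and for random changes in the last bits of arbitrary floating point coefficients. Over a fixed finite field, we determine the limiting law of the minimal indices for $md\ge n/2$. It is the same for all independent coefficients whose nontrivial Fourier coefficients have modulus at most $e^{-\beta}$, with $\beta\le1$ and $\beta n/\log^2n\to\infty$. This condition is optimal up to a logarithmic factor. All the estimates are uniform in $m$ and $d$; the limits for bounded $n$ remain open.
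\end{abstract}

\section{Introduction}\label{sec.intro}

Since the work of Forney \cite{For75}, minimal bases and minimal indices have been standard tools for describing the null-spaces of polynomial matrices. In linear systems theory the minimal indices appear as controllability indices \cite{Kai80}, and in coding theory as the Forney indices of convolutional codes. In numerical linear algebra, pairs of dual minimal bases are used to build linearizations and to analyze their backward errors \cite{DLPV}.

Van Dooren and Dopico \cite{VDD} identified the class of polynomial matrices whose dual minimal bases behave well under arbitrary small perturbations. An $m\times(m+n)$ polynomial matrix of degree at most $d$ has \emph{full-Sylvester-rank} if all its block Sylvester matrices have full rank. Such a matrix is a minimal basis, and its right minimal indices are as equal as their sum $md$ allows. It is proved in \cite{VDD} that, over $\RR$ or $\CC$, the matrices without this property form a proper algebraic set. Related genericity theorems can be found in \cite{DD,DVD}.

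The motivation offered in \cite[Section 5]{VDD} for that result is probabilistic: a matrix with random entries should have full rank, and the question is whether the many zeros and repeated entries of a Sylvester matrix can prevent this. Genericity settles the question for absolutely continuous distributions. It does not settle it for signs, sparse zero-one coefficients, or rounding errors, nor over the small fields used in coding theory. The Schwartz--Zippel lemma \cite{Sch} does not help either, since it needs an alphabet larger than the order of the relevant Sylvester matrix, which is about $md(m+n)/n$.

For unstructured matrices, the passage from continuous to discrete distributions began with Koml\'os's theorem \cite{Kom} that large random sign matrices are nonsingular with probability tending to one, and it has led to very precise estimates \cite{KKS,Tik,HSW}. Over a finite field, the limiting distribution of the corank is the same for a wide class of entry distributions \cite{KK,Wood,NW,Lee}. Less is known for polynomial matrices. The results on coprimeness, unimodularity and Hankel ranks in \cite{ARV,EH,GGR,Lieb} start from uniformly distributed data over a finite field. For nonuniform data, Shen \cite{Shen1,Shen2} has established universality for the elementary divisors of square pencils $\la I-A$. O'Rourke and Touri \cite{OT} have proved that certain random symmetric single-input systems are controllable with high probability, that is, that the corresponding pencils $[\la I-A,\ b]$ are minimal bases. These pencils have at most one minimal index. We are not aware of earlier results on the distribution of the minimal indices for general discrete coefficients.

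The goal of this paper is to obtain such results when the dimension $n$ of the null-space is large, \emph{with no restriction on the number $m$ of rows or on the degree $d$}. Theorem \ref{thm.charzero} shows that a polynomial matrix with independent random signs as coefficients fails to have full-Sylvester-rank with probability at most
\[
C\,\frac{\log(2n)}{\sqrt n},
\]
where $C$ is an absolute constant. It also shows that, outside an event of probability exponentially small in $n$, the matrix is a minimal basis whose right minimal indices take at most three consecutive values. Over a fixed finite field, the generic minimal indices need not have probability close to one. Theorem \ref{thm.finite} gives the limiting law of the minimal indices and proves that it is universal, provided that the coefficients are independent and not too concentrated. Over $\FF_2$, for instance, it suffices that each of the two values has a probability much larger than $(\log^2n)/n$.

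The uniformity in $m$ and $d$ is the main difficulty. In the relevant Sylvester matrix each coefficient is repeated about $md/n$ times, a number that is not bounded by any function of $n$. The rows are therefore strongly dependent, and errors that accumulate along the blocks cannot be afforded. We follow the general scheme used by Wood \cite{Wood} for unstructured matrices: we compute the moments of the size of the kernel by Fourier analysis, recover the distribution from the moments, and pass to characteristic zero by reduction modulo primes. The new part is the estimate of the Fourier sum. Its terms are indexed by finite sequences of matrices, which we classify by the rank of a block Hankel matrix. For sequences of rank $\gamma$ we prove three bounds whose exponents are governed by $\gamma(m+n)$ and do not involve the degree.

The paper is organized as follows. Section \ref{sec.prelim} collects definitions and known results. Section \ref{sec.chains} describes the subspaces of polynomial vectors that occur in the counting arguments. The Fourier expansion and the three bounds are developed in Section \ref{sec.fourier}, and they are combined in Section \ref{sec.moments}. The main theorems are proved in Section \ref{sec.finite} for finite fields and in Section \ref{sec.charzero} for characteristic zero. Section \ref{sec.conclusions} contains the conclusions and some open problems.

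\section{Preliminaries}\label{sec.prelim}

Throughout the paper $m,n,d$ are positive integers and $N:=m+n$. We write $x^+=\max\{x,0\}$, and $\log$ is the natural logarithm. The \emph{corank} of an $a\times b$ constant matrix $A$ is $\cork A:=\min\{a,b\}-\rank A$. For a field $\FF$, the space of $m\times N$ polynomial matrices
\[
M(\la)=M_0+M_1\la+\cdots+M_d\la^d
\]
is denoted by $\FF[\la]_d^{m\times N}$. By the \emph{coefficients} of $M(\la)$ we mean the $(d+1)mN$ scalar entries of $M_0,\dots,M_d$. The space of scalar polynomials of degree less than $a$ is denoted by $\cP_a$, so that $\dim\cP_a=a$.

A polynomial basis of a subspace of $\FF(\la)^N$ is \emph{minimal} if no other polynomial basis has a smaller sum of degrees. The degrees of its vectors then depend only on the subspace \cite{For75}. For the right null-space of $M(\la)$ they are called the \emph{right minimal indices} of $M(\la)$. We say that $M(\la)$ is a minimal basis when its rows are a minimal basis of their span. In that case its right minimal indices are the row degrees of its dual minimal bases.

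\begin{definition}[\cite{VDD}]
For $k\ge1$, the $k$th Sylvester matrix of $M(\la)\in\FF[\la]_d^{m\times N}$ is
\[
S_k=S_k(M):=\begin{bmatrix}M_0&&\\ \vdots&\ddots&\\ M_d&&M_0\\ &\ddots&\vdots\\ &&M_d\end{bmatrix}\in\FF^{m(k+d)\times Nk}.
\]
It represents the map $x\mapsto Mx$ from $\cP_k^N$ to $\cP_{k+d}^m$. The matrix $M(\la)$ has full-Sylvester-rank if $\cork S_k=0$ for every $k\geq 1$.
\end{definition}

The number of columns of $S_k$ minus its number of rows is
\[
t_k:=nk-md,
\]
so the right nullity of $S_k$ is $\cork S_k+t_k^+$. We need the following facts, which hold over every field. See \cite[Theorems 2.6, 3.3, 4.3 and Corollary 3.9]{VDD}; the sum of the indices and the formula for the nullities go back to \cite{For75} and \cite{BKAK}.

\begin{theorem}\label{thm.known}
Let $M(\la)\in\FF[\la]_d^{m\times N}$.
\begin{itemize}
\item[\rm(a)] Some $S_k$ has full row rank if and only if $M(\la)$ is a minimal basis with all its row degrees equal to $d$. In this case $M(\la)$ has $n$ right minimal indices $\varepsilon_1,\dots,\varepsilon_n$, their sum is $md$, and the right nullity of $S_k$ is $\sum_i(k-\varepsilon_i)^+$ for every $k$.
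\item[\rm(b)] $M(\la)$ has full-Sylvester-rank if and only if the conditions in {\rm(a)} hold and any two of the $\varepsilon_i$ differ by at most one.
\end{itemize}
\end{theorem}

The deviations from full-Sylvester-rank that matter in this paper are described by a single integer. To introduce it, we round the mean $md/n$ of the minimal indices and set
\begin{equation}\label{eq.k0}
k_0:=\left\lfloor\frac{md}{n}+\frac12\right\rfloor,\qquad \tau:=nk_0-md,\qquad\text{so that }|\tau|\le\frac n2 .
\end{equation}

\begin{definition}\label{def.type}
Let $j\ge0$ be an integer. We say that $M(\la)\in\FF[\la]_d^{m\times N}$ has type $j$ if it is a minimal basis with all its row degrees equal to $d$, and if $j+\tau^+$ of its right minimal indices are equal to $k_0-1$, $j+(-\tau)^+$ are equal to $k_0+1$, and the remaining ones are equal to $k_0$.
\end{definition}

By Theorem \ref{thm.known}-(b), \emph{type $0$ is the same as full-Sylvester-rank}. In the next lemma and in the sequel we set $\cork S_k=0$ for $k\le0$.

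\begin{lemma}\label{lem.type}
$M(\la)$ has type $j$ for some $j$ if and only if $\cork S_{k_0-1}=\cork S_{k_0+1}=0$. In this case $j=\cork S_{k_0}$.
\end{lemma}

\begin{proof}
Since $t_{k_0-1}<0<t_{k_0+1}$, either condition places us in the situation of Theorem \ref{thm.known}-(a). The formula for the nullities shows that $\cork S_{k_0-1}=0$ if and only if all $\varepsilon_i\ge k_0-1$, and that $\cork S_{k_0+1}=0$ if and only if all $\varepsilon_i\le k_0+1$. When both hold, the same formula shows that the number of indices equal to $k_0-1$ is $\cork S_{k_0}+\tau^+$. This number exceeds the number of indices equal to $k_0+1$ by $\sum_i(k_0-\varepsilon_i)=\tau$.
\end{proof}

We finish the section with the random model over a finite field. The coefficients are not required to be identically distributed.

\begin{definition}\label{def.spread}
Let $0<\beta\le1$. A random element $\xi$ of $\FF_q$ is $\beta$-spread if $|\EE\,\chi(\xi)|\le e^{-\beta}$ for every nontrivial additive character $\chi$ of $\FF_q$. A random $M(\la)\in\FF_q[\la]_d^{m\times N}$ is $\beta$-spread if its coefficients are independent and $\beta$-spread.
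\end{definition}

\section{Chain systems of polynomial vectors}\label{sec.chains}

In Sections \ref{sec.chains}, \ref{sec.fourier} and \ref{sec.moments} the field is $\FF=\FF_q$. We fix an integer $r\ge1$, which will be the order of a moment, and an integer $k\ge1$ such that
\begin{equation}\label{eq.range}
md/4\le nk\le 4md .
\end{equation}
The purpose of this section is to describe and count the subspaces spanned by the first shifts of a set of vectors in $\cP_k^r$.

Subspaces and dimensions are taken over $\FF$. For a subspace $W$ of polynomial vectors, $W\cP_a$ is the span of $W,\la W,\dots,\la^{a-1}W$. The \emph{normal rank} of $W$ is the dimension over $\FF(\la)$ of its $\FF(\la)$-span. If $W\subseteq\cP_a^r$ has normal rank $\sigma$, then the projection onto $\sigma$ suitable coordinates is injective on $W$, and so
\begin{equation}\label{eq.dimrank}
\dim W\le\sigma a .
\end{equation}

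\begin{definition}
A chain system is a possibly empty sequence of pairs $(g_l,k_l)$, $l=1,\dots,\rho$, with $1\le k_l\le k$ and $0\ne g_l\in\cP^r_{k-k_l+1}$, such that the sum
\[
V=g_1\cP_{k_1}+\cdots+g_\rho\cP_{k_\rho}\subseteq\cP_k^r
\]
is direct. Its defect is $\Delta:=\sum_l(k-k_l)$.
\end{definition}

The symbols $V$, $\rho$, $\Delta$ always refer to the chain system under consideration, and $\sigma$ denotes the normal rank of $V$. Then $\sigma\le\min\{\rho,r\}$ and
\begin{equation}\label{eq.defect}
\Delta=(\sigma k-\dim V)+(\rho-\sigma)k,
\end{equation}
where both summands are nonnegative.

The next lemma is a form of Kronecker's decomposition of a pencil; for $r=1$, compare with the ancestor ideals of Iarrobino \cite{Iar}. We include a proof for completeness.

\begin{lemma}\label{lem.chains}
Let $W\subseteq\cP_k^r$ be a subspace, let $h\ge0$, and let $U=W\cP_{h+1}$. There is a chain system, depending only on $U$ and $h$, such that
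\[
W\subseteq V\qquad\text{and}\qquad U=\bigoplus_{l=1}^\rho g_l\cP_{k_l+h}.
\]
In particular, $\dim U=\dim V+\rho h\ge\dim W+\sigma h$, and $W$, $V$, $U$ have the same normal rank $\sigma$.
\end{lemma}

\begin{proof}
For $i\geq 0$ let $U_i=\{u\in\FF[\la]^r: u\cP_{i+1}\subseteq U\}$. Then $U_0=U$, $U_i=0$ for large $i$, and
\[
U_{i+1}+\la U_{i+1}\subseteq U_i,\qquad U_{i+1}\cap\la U_{i+1}=\la U_{i+2}.
\]
We prove by downward induction on $i$ that there are nonzero vectors $g_l$ and integers $a_l>i$ such that $U_j=\bigoplus_lg_l\cP_{(a_l-j)^+}$ for all $j\ge i$. Suppose that this holds for $i+1$. The space $U_{i+1}+\la U_{i+1}=\sum_lg_l\cP_{a_l-i}$ has dimension $2\dim U_{i+1}-\dim U_{i+2}=\sum_l(a_l-i)$, so this sum is direct. We complete the step by adding, as new vectors $g_l$ with $a_l=i+1$, a basis of a complement of this space in $U_i$.

Now take $i=0$. Since $W\subseteq U_h$, we have $U=U_h\cP_{h+1}$, which forces $a_l>h$ for all $l$. Set $k_l=a_l-h$, so that $V=U_h$. Finally, $U\subseteq\cP_{k+h}^r$ gives $\deg g_l\le k-k_l$.
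\end{proof}

The proof does not use \eqref{eq.range}. Hence the inequality $\dim W\cP_{h+1}\ge\dim W+\sigma h$ holds for every finite dimensional $W\subseteq\FF[\la]^r$ of normal rank $\sigma$.

\begin{lemma}\label{lem.systems}
The following statements hold.
\begin{itemize}
\item[\rm(a)] If $x\ge5r$ and $\Delta_0\in\{0,1\}$, then the sum of $q^{-x\Delta}$ over all chain systems with $\Delta\ge\Delta_0$ is at most $2q^{2r^2-(x-4r)\Delta_0}$.
\item[\rm(b)] If a chain system and a subspace $Y$ satisfy $\dim Y\ge\dim V+\sigma d+(\rho-\sigma)d/2$, then
\begin{equation}\label{eq.margin}
N\dim V-m\dim Y\le rt_k^+-n\Delta/8 .
\end{equation}
This applies, in particular, to $Y=W\cP_{d+1}$ and the chain system given by Lemma \ref{lem.chains} with $h=d$.
\end{itemize}
\end{lemma}

\begin{proof}
Proof of (a). Since $\dim V\le rk$, at most $r$ of the $k_l$ are equal to $k$, and so $\rho\le\Delta+r$. For a given $\Delta$ there are therefore at most $2^{2\Delta+r}$ sequences $(k-k_l)_l$. For each of them there are at most $q^{r(\Delta+\rho)}\le q^{r(2\Delta+r)}$ choices of the $g_l$. Thus at most $q^{2r^2+4r\Delta}$ chain systems have defect $\Delta$, and it remains to sum a geometric series of ratio at most $1/2$.

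Proof of (b). The left-hand side of \eqref{eq.margin} is at most
\[
n\dim V-\sigma md-(\rho-\sigma)\frac{md}{2}=\sigma t_k-n(\sigma k-\dim V)-(\rho-\sigma)\frac{md}{2}.
\]
The result follows from $md\ge nk/4$ and \eqref{eq.defect}.
\end{proof}

Observe that $\Delta=0$ means that all $k_l=k$ and all $g_l$ are constant. In that case $V=X\cP_k$ for a subspace $X\subseteq\FF^r$.

\section{A Fourier expansion and three estimates}\label{sec.fourier}

This section expresses the moments of $q^{\cork S_k}$ as sums over sequences of matrices and establishes the three estimates needed to control these sums.

Let $v=(v_1,\dots,v_N)$ range over $(\cP_k^r)^N$, and regard the $v_j$ as the rows of an $N\times r$ polynomial matrix. The number of solutions of $Mv=0$ is $q^{r\cork S_k+rt_k^+}$. Let $\theta=(\theta_1,\dots,\theta_m)$ range over the $m$-tuples of linear functionals on $\cP_{k+d}^r$. We denote by $\theta*v$ the sequence $T=(T_0,\dots,T_d)$ of $m\times N$ matrices with entries
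\[
(T_s)_{ij}=\theta_i(\la^sv_j).
\]
For any sequence $T\in(\FF^{m\times N})^{d+1}$, let $|T|$ be its total number of nonzero entries, and define
\begin{equation}\label{eq.f}
f(T):=q^{-rm(k+d)-rt_k^+}\,\#\{(\theta,v):\theta*v=T\}.
\end{equation}

\begin{lemma}\label{lem.fourier}
Let $M(\la)$ be $\beta$-spread, let $G$ be uniformly distributed in $\FF^{m(k+d)\times Nk}$, and let $n\ge40r$. Then
\[
\left|\EE\,q^{r\cork S_k}-\EE\,q^{r\cork G}\right|\le 2q^{2r^2+4r-n/8}+\sum_{T\ne0}f(T)e^{-\beta|T|}.
\]
\end{lemma}

\begin{proof}
Fix a nontrivial additive character $\chi$. The indicator of the event $Mv=0$ is the average over $\theta$ of $\chi\big(\sum_{s,i,j}(M_s)_{ij}\,\theta_i(\la^sv_j)\big)$. Summing over $v$ and using independence, we get
\[
\EE\,q^{r\cork S_k}=\sum_Tf(T)\prod_{s,i,j}\EE\,\chi\big((M_s)_{ij}(T_s)_{ij}\big).
\]
The product has modulus at most $e^{-\beta|T|}$, so it remains to compare $f(0)$ with $\EE\,q^{r\cork G}$.

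Given $v$, let $W$ be the span of the $v_j$, and let $X\subseteq\FF^r$ be the span of all their coefficient vectors. Then
\[
f(0)=q^{-rt_k^+}\sum_vq^{-m\dim W\cP_{d+1}},\qquad \EE\,q^{r\cork G}=q^{-rt_k^+}\sum_vq^{-m(k+d)\dim X}.
\]
We have $W\cP_{d+1}\subseteq X\cP_{k+d}$, so each term of the first sum is at least the corresponding term of the second. The two terms are equal if the chain system attached to $W\cP_{d+1}$ by Lemma \ref{lem.chains} has $\Delta=0$. A given chain system arises from at most $q^{N\dim V}$ tuples $v$. By Lemma \ref{lem.systems}, the tuples with $\Delta\ge1$ contribute at most $2q^{2r^2+4r-n/8}$ to $f(0)$.
\end{proof}

We classify the nonzero sequences $T$ by the rank of a block Hankel matrix. Its shape is chosen so that the cases $k\ll d$ and $k\gg d$ can be treated together.

\begin{definition}
Let $d_2:=\min\{rk,\lceil d/2\rceil\}$ and $d_1:=d-d_2$. The Hankel rank of $T=(T_0,\dots,T_d)$ is
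\[
\hr T:=\rank H(T),\qquad\text{where}\quad H(T):=[T_{a+b}]_{0\le a\le d_1,\ 0\le b\le d_2}.
\]
\end{definition}

Note that $1\le d_2\le d_1+1$, and that $\hr T=0$ only for $T=0$. The first estimate says that a sequence of Hankel rank $\gamma$ is determined by $O(\gamma N)$ of its entries, and that there are few possibilities for their positions. Neither bound depends on $d$.

\begin{lemma}\label{lem.count}
For every integer $\gamma\ge1$ and every $0<z\le1$,
\[
\sum_{\hr T\le\gamma}z^{|T|}\le(5N)^{8\gamma}(1+qz)^{12\gamma N}.
\]
\end{lemma}

\begin{proof}
We first rearrange entries of $T$, by a rule that does not depend on $T$, into a short sequence $\widetilde T=(\widetilde T_0,\dots,\widetilde T_\ell)$ of $\widetilde m\times N$ matrices. For $0\le s\le\ell$ write
\[
H_s:=[\widetilde T_{a+b}]_{0\le a\le\lfloor s/2\rfloor,\ 0\le b\le\lceil s/2\rceil}.
\]
The map $T\mapsto\widetilde T$ will be injective on the set $\{T:\hr T\le\gamma\}$, and on this set we will have
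\begin{equation}\label{eq.short}
\ell+1\le4\gamma,\qquad \widetilde m\le2N,\qquad\rank H_\ell\le2\gamma .
\end{equation}
Let $\ell_0=\min\{2d_2,d\}$. Then $\lceil\ell_0/2\rceil=d_2$ and $\lfloor\ell_0/2\rfloor\le\min\{d_1,d_2\}$.

Suppose that $\ell_0<4\gamma$, and take $\ell=\ell_0$. Cover $\{0,\dots,d\}$ by $\lceil(d+1)/(\ell+1)\rceil$ subintervals with $\ell+1$ elements each, and stack the corresponding pieces of $T$ vertically. This map is injective. Every row of $H_\ell$ is a row of $H(T)$, so $\rank H_\ell\le\gamma$. If $\ell=d$, then $\widetilde m=m$. Otherwise $\ell=2rk$, and $\widetilde m\le m+md/(2k)\le m+2n$ by \eqref{eq.range}.

Suppose next that $\ell_0\ge4\gamma$, so that $d_1,d_2\ge2\gamma$. Take $\ell=2\gamma-1$ and stack the first $2\gamma$ terms of $T$ on its last $2\gamma$ terms. Then $\widetilde m=2m$. Up to a row permutation, $H_\ell$ consists of two submatrices of $H(T)$, so \eqref{eq.short} holds. To check injectivity, suppose that two different sequences of Hankel rank at most $\gamma$ have the same image. Their difference $D$ satisfies $\hr D\le2\gamma$, and its first nonzero term $D_s$ has $2\gamma\le s\le d-2\gamma$. The block antidiagonal $a+b=s$ of $H(D)$ has $1+\min\{s,d-s,d_1,d_2\}>2\gamma$ blocks, all equal to $D_s$, and all blocks with $a+b<s$ vanish. Selecting the same nonzero entry of $D_s$ in each of these blocks gives a nonsingular antitriangular submatrix of order greater than $2\gamma$, a contradiction.

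We now encode $\widetilde T$. Let $h_s=\rank H_s$, with $h_{-2}=h_{-1}=0$. The block $\widetilde T_s$ occurs in $H_s$ only in the bottom right corner, and deleting the last block row and column leaves a matrix of rank $h_{s-2}$. So we can choose a set $I_s$ of at most $h_s-h_{s-2}$ rows in the last block row that, together with the earlier block rows, span the row space of $H_s$. We choose a set $J_s$ of columns in the same way.

If the rows $R$ of a matrix $H$ span its row space and the columns $C$ span its column space, then $H$ is determined by these rows and columns. Indeed, the equation $H(R,C)\,Z=H(R,:)$ is solvable, and every solution satisfies $H=H(:,C)\,Z$. Therefore $\widetilde T_s$ is determined by $\widetilde T_0,\dots,\widetilde T_{s-1}$ and by its own rows in $I_s$ and columns in $J_s$.

We have $\sum_s(h_s-h_{s-2})=h_\ell+h_{\ell-1}\le4\gamma$. Thus the pattern $(I_s,J_s)_{s}$ is a subset with at most $8\gamma$ elements of a set with $(\ell+1)(\widetilde m+N)\le12\gamma N$ elements. There are at most $(3eN/2)^{8\gamma}\le(5N)^{8\gamma}$ patterns. The sequences $T$ with a given pattern are determined by their entries in a fixed set of at most $4\gamma(\widetilde m+N)\le12\gamma N$ positions. Their contribution to the sum is therefore at most $(1+qz)^{12\gamma N}$.
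\end{proof}

The second estimate shows that a sequence of large Hankel rank has few factorizations $T=\theta*v$.

\begin{lemma}\label{lem.fiber}
If $n\ge5120r^2$, then every sequence $T$ with $\hr T=\gamma$ satisfies
\[
f(T)\le2q^{2r^2-\gamma N/(320r)}.
\]
\end{lemma}

\begin{proof}
Given a pair $(\theta,v)$ with $\theta*v=T$, let $W$ be the span of the $v_j$. We attach to the pair the chain system of $U=W\cP_{d_2+1}$ given by Lemma \ref{lem.chains} with $h=d_2$. Fix a chain system, and hence the spaces $V$, $U$ and
\[
Y:=U\cP_{d_1+1}=\sum_lg_l\cP_{k_l+d}.
\]
We count the pairs attached to this system in three steps.

\emph{Step 1: inequality \eqref{eq.margin} holds.} We have
\[
\dim Y\ge\dim U+\sigma d_1=\dim V+\sigma d+(\rho-\sigma)d_2 .
\]
If $d_2=\lceil d/2\rceil$, then Lemma \ref{lem.systems}-(b) applies. If $d_2=rk$, then \eqref{eq.dimrank} gives $\rho(d_2+1)\le\dim U\le\sigma(k+d_2)\le(\sigma+1)d_2$. Hence $\rho=\sigma$, and the lemma applies again.

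\emph{Step 2: the number of choices of $\theta$.} Identify the left kernel of $H(T)$ with a subspace $K\subseteq\cP_{d_1+1}^m$ of codimension $\gamma$. If $y=(y_1,\dots,y_m)\in K$, then $\sum_i\theta_i(y_i\la^bv_j)=0$ for all $j$ and all $b\le d_2$. The vectors $\la^bv_j$ span $U$. Therefore $\theta$, regarded as a functional on $(\cP^r_{k+d})^m$, vanishes on
\[
Z:=\operatorname{span}\{(y_1u,\dots,y_mu):y\in K,\ u\in U\}\subseteq Y^m .
\]
The space $Z$ depends only on $T$ and on the chain system, and $Y^m/Z$ is a quotient of
\[
\bigoplus_l\cP^m_{a_l+d_1}\big/K\cP_{a_l},\qquad\text{where } a_l:=k_l+d_2 .
\]

To bound the dimensions of these summands, order the monomial vectors first by degree and then by component. Let $x_i$ be the number of monomials of degree at most $d_1$ in component $i$ that are not leading monomials of elements of $K$. Then $\sum_ix_i=\gamma$. If $x_i\le d_1$, multiplication by $1,\la,\dots,\la^{a_l-1}$ produces at least $(d_1+1-x_i)+a_l-1$ leading monomials of $K\cP_{a_l}$ in component $i$, so at most $x_i$ are missing. If $x_i=d_1+1$, at most $x_i+a_l-1$ are missing, and there are at most $\gamma/(d_1+1)$ such components. Thus the $l$th summand has dimension at most $\gamma+\gamma a_l/(d_1+1)\le2\gamma a_l/d_2$.

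By \eqref{eq.range}, $k/d_2\le\max\{1,2k/d\}\le\max\{1,8m/n\}$. Consequently
\[
\dim(Y^m/Z)\le\frac{2\gamma\dim U}{d_2}\le2r\gamma\Big(1+\frac{k}{d_2}\Big)\le\frac{16r\gamma N}{n}\le\frac{\gamma N}{320r},
\]
and the number of choices of $\theta$ is at most
\begin{equation}\label{eq.theta}
q^{rm(k+d)-m\dim Y+\gamma N/(320r)}.
\end{equation}

\emph{Step 3: the number of choices of $v$.} Fix a $\theta$ that occurs in one of the pairs being counted. Let $\kappa$ be the rank of the linear map $u\mapsto(\theta_i(\la^su))_{i,\,0\le s\le d}$ on $V$. Each $v_j$ lies in $V$ and its image is prescribed by $T$. So there are at most $q^{N(\dim V-\kappa)}$ choices of $v$.

To bound $\kappa$ from below, consider the map $\Psi(u)=(\theta_i(\la^au))_{i,\,0\le a\le d_1}$ on $U$. It sends the vectors $\la^bv_j$ to the columns of $H(T)$, so it has rank $\gamma$. Moreover, $\dim\Psi(\la^sV)\le\kappa$ for $0\le s\le d_2$. Let $U'$ be the sum of the spaces $\la^sV$ for which $s=d_2$ or $s$ is a multiple of $\lceil k/2\rceil$ in $[0,d_2]$. As $d_2\le rk$, there are at most $2r+2$ summands.

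The space $U'$ contains $V$, and it contains $g_l\cP_{k_l+d_2}$ whenever $k_l\ge\lceil k/2\rceil$. Each of the other indices $l$ contributes more than $k/2$ to $\Delta$. Hence $\dim(U/U')\le2\Delta d_2/k$, and
\[
\gamma\le(2r+2)\kappa+2\Delta d_2/k .
\]
Since $Nd_2\le md+rnk\le(r+4)nk$, we obtain
\begin{equation}\label{eq.kappa}
\gamma N\le(2r+2)N\kappa+(2r+8)n\Delta\le160r\,(N\kappa+n\Delta/16).
\end{equation}

By \eqref{eq.margin}, \eqref{eq.theta} and \eqref{eq.kappa}, the chain system contributes at most $q^{-n\Delta/16-\gamma N/(320r)}$ to $f(T)$. The proof is completed by Lemma \ref{lem.systems}-(a) with $x=n/16$ and $\Delta_0=0$.
\end{proof}

Lemmas \ref{lem.count} and \ref{lem.fiber} together control $\sum f(T)z^{|T|}$ only for small $z$, that is, for nearly uniform coefficients. The third estimate is useful also for $z$ close to one: it removes the factor $f(T)$ and replaces $z$ by a high power of $z$.

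\begin{lemma}\label{lem.holder}
Let $L$ be a positive integer such that $n\ge32L\,(4r^2+\log_2(2L))$. Then, for every integer $\gamma\ge1$ and every $0<z\le1$,
\[
\sum_{\hr T\le\gamma}f(T)\,z^{|T|}\le5q^{r^2}\sum_{\hr T\le\gamma}z^{L|T|/4}.
\]
\end{lemma}

\begin{proof}
Denote the sum on the right-hand side by $A$. Partition $\{1,\dots,N\}$ into sets $J_1,\dots,J_L$ whose sizes differ by at most one, and let $w_b=|J_b|/N$. Then $1/(2L)\le w_b\le2/L$ and $\sum_bw_b=1$.

Fix $v$, and let $Y_b=\operatorname{span}\{v_j:j\in J_b\}\,\cP_{d+1}$. For $T=\theta*v$, let $T^{ab}$ be obtained from $T$ by replacing with zeros the columns outside $J_a\cup J_b$. Then $\hr T^{ab}\le\hr T$ and
\[
\sum_{a,b}w_aw_b|T^{ab}|\le2\sum_aw_a|T^{aa}|\le\frac4L\,|T| .
\]
The map $\theta\mapsto T^{ab}$ is linear, and its kernel has dimension $rm(k+d)-m\dim(Y_a+Y_b)$. H\"older's inequality with the weights $w_aw_b$ gives
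\[
\sum_{\theta:\,\hr T\le\gamma}z^{|T|}\le\prod_{a,b}\Bigg(\sum_{\theta:\,\hr T^{ab}\le\gamma}z^{L|T^{ab}|/4}\Bigg)^{w_aw_b}\le A\,q^{rm(k+d)-m\sum_{a,b}w_aw_b\dim(Y_a+Y_b)}.
\]
In view of \eqref{eq.f}, it is enough to prove that
\[
B:=\sum_vq^{-rt_k^+-m\sum_{a,b}w_aw_b\dim(Y_a+Y_b)}\le5q^{r^2}.
\]

We use the standard metric $\dist(Y,Y')=2\dim(Y+Y')-\dim Y-\dim Y'$ on subspaces. It satisfies
\[
\sum_{a,b}w_aw_b\dim(Y_a+Y_b)=\sum_aw_a\sum_bw_b\Big(\dim Y_b+\frac12\dist(Y_a,Y_b)\Big).
\]
For each space $Y$ of the form $W\cP_{d+1}$ with $W\subseteq\cP_k^r$, let $V(Y)$ and $\Delta(Y)$ come from Lemma \ref{lem.chains} with $h=d$. Different spaces $Y$ have different chain systems. At most $q^{w_bN\dim V(Y)}$ choices of $(v_j)_{j\in J_b}$ lead to $Y_b=Y$. Applying the convexity of the exponential to the average over $a$, and then \eqref{eq.margin}, we get
\[
B\le\sum_aw_a\sum_{Y_1,\dots,Y_L}\ \prod_bq^{-w_b\left(n\Delta(Y_b)/8+m\dist(Y_a,Y_b)/2\right)}.
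\]

Put $x=n/(32L)\ge4r^2+\log_2(2L)$. Fix $a$ and $Y_a$, and consider the sum over $Y_b$ for some $b\ne a$. By Lemma \ref{lem.systems}-(a), the spaces with $\Delta\ge1$ contribute at most $2q^{2r^2+4r-2x}\le1/(2L)$.

The spaces with $\Delta=0$ have the form $X\cP_{k+d}$ with $X\subseteq\FF^r$. There are at most $q^{r^2}$ of them, and their mutual distances are at least $k+d$. So all of them, with at most one exception, are at distance at least $(k+d)/2$ from $Y_a$. Since $m(k+d)\ge n/4$, they contribute at most $1+q^{r^2-x}\le1+1/(2L)$.

Finally, the sum over $Y_a$ itself is at most $q^{r^2}+1$. Therefore $B\le(q^{r^2}+1)(1+1/L)^{L-1}\le5q^{r^2}$.
\end{proof}

\section{The moments of random Sylvester matrices}\label{sec.moments}

We can now prove that, as far as the moments of $q^{\cork}$ are concerned, a random Sylvester matrix behaves like an unstructured matrix with uniformly distributed entries. The main results of the paper are consequences of this theorem.

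\begin{theorem}\label{thm.moments}
For every integer $r\ge1$ there are constants $C_r,c_r>0$, depending only on $r$, with the following property. Let $M(\la)\in\FF_q[\la]_d^{m\times(m+n)}$ be $\beta$-spread, let $k$ satisfy \eqref{eq.range}, and let $G$ be a uniformly distributed matrix over $\FF_q$ of the same size as $S_k$. If
\begin{equation}\label{eq.hyp}
\beta n\ge C_r\log^2(qn),
\end{equation}
then
\[
\left|\EE\,q^{r\cork S_k(M)}-\EE\,q^{r\cork G}\right|\le e^{-c_r\beta n}.
\]
\end{theorem}

\begin{proof}
Define
\[
\mu=\frac1{320r},\qquad\delta=\frac{\mu}{4(1+\log_2(100/\mu))},\qquad L=\left\lceil\frac8\beta\log\frac{48q}{\beta\delta}\right\rceil .
\]
If $C_r$ is large enough, then \eqref{eq.hyp} implies $n\ge5120r^2$ and $\beta\ge1/n$. Hence $L=O(\beta^{-1}\log(qn))$, where the implied constants depend only on $r$. For large $C_r$ this gives first $L\le n$ and then
\[
32L\,(4r^2+\log_2(2L))=O(\beta^{-1}\log^2(qn))\le n .
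\]
So all the lemmas of Section \ref{sec.fourier} apply.

Fix $\gamma\ge1$. We split the sequences of Hankel rank $\gamma$ according to their number of nonzero entries. For the sparse ones we use Lemma \ref{lem.fiber}, and Lemma \ref{lem.count} with $z=\mu/(100q)$:
\begin{align*}
\sum_{\substack{\hr T=\gamma\\|T|\le\delta\gamma N}}f(T)&\le2q^{2r^2-\mu\gamma N}\Big(\frac{100q}{\mu}\Big)^{\delta\gamma N}(5N)^{8\gamma}\Big(1+\frac{\mu}{100}\Big)^{12\gamma N}\\
&\le2q^{2r^2}(5N)^{8\gamma}q^{-\mu\gamma N/2}.
\end{align*}
Here we used that $(100q/\mu)^\delta$ and $(1+\mu/100)^{12}$ are both at most $q^{\mu/4}$.

For the remaining sequences we use Lemma \ref{lem.holder} with $z=e^{-\beta/2}$, followed by Lemma \ref{lem.count}:
\begin{align*}
\sum_{\substack{\hr T=\gamma\\|T|>\delta\gamma N}}f(T)e^{-\beta|T|}&\le e^{-\beta\delta\gamma N/2}\cdot5q^{r^2}(5N)^{8\gamma}\big(1+qe^{-\beta L/8}\big)^{12\gamma N}\\
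&\le5q^{r^2}(5N)^{8\gamma}e^{-\beta\delta\gamma N/4},
\end{align*}
because $qe^{-\beta L/8}\le\beta\delta/48$.

Since $\delta\le\mu/4$, the two bounds add up to at most $7q^{2r^2}(5N)^{8\gamma}e^{-\beta\delta\gamma N/4}$. By \eqref{eq.hyp},
\[
\beta N\ge C_r\,\frac Nn\log(qn)\ge C_r\log(qN),
\]
so this quantity is at most $e^{-\beta\delta\gamma N/8}$ when $C_r$ is large. Summing over $\gamma\geq 1$ yields
\[
\sum_{T\ne0}f(T)e^{-\beta|T|}\le2e^{-\beta\delta N/8}.
\]
Lemma \ref{lem.fourier} now gives the result with $c_r=\delta/16$, after increasing $C_r$ if necessary.
\end{proof}

\section{Universality of the minimal indices over finite fields}\label{sec.finite}

In this section we determine the distribution of the right minimal indices of a $\beta$-spread polynomial matrix. For integers $u,j\ge0$, let
\begin{equation}\label{eq.pi}
\pi_u(j):=q^{-j(j+u)}\,\frac{\prod_{i>j+u}(1-q^{-i})}{\prod_{i=1}^j(1-q^{-i})}.
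\end{equation}
It is classical that $\pi_u$ is the limiting distribution, as $b\to\infty$, of the corank of a uniformly distributed $(b+u)\times b$ matrix over $\FF_q$; see, for instance, \cite{FG}. Recall that $\tau$ is defined in \eqref{eq.k0}, and that the type of $M(\la)$ determines all its right minimal indices.

\begin{theorem}\label{thm.finite}
There are absolute constants $C,c>0$ such that the following statements hold for $\beta$-spread matrices $M(\la)\in\FF_q[\la]_d^{m\times(m+n)}$.
\begin{itemize}
\item[\rm(a)] If $\beta n\ge C\log^2(qn)$, then, for all $m$ and $d$,
\begin{align*}
\PP\big(M(\la)\text{ has type $j$ for some $j$}\big)&\ge1-e^{-c\beta n},\\
\PP\big(M(\la)\text{ has full-Sylvester-rank}\big)&\ge1-\frac{q^{-|\tau|}}{q-1}-e^{-c\beta n}.
\end{align*}
The term $q^{-|\tau|}/(q-1)$ can be omitted if $md<n/2$.
\item[\rm(b)] Let $q$ be fixed. Consider any sequence of such matrices with $n\to\infty$ and $\beta n/\log^2n\to\infty$, in which $m$ and $d$ vary arbitrarily subject to $md\ge n/2$. Then
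\[
\sum_{j\ge0}\left|\PP\big(M(\la)\text{ has type }j\big)-\pi_{|\tau|}(j)\right|\longrightarrow0 .
\]
In particular, the probability of full-Sylvester-rank is $\prod_{i>|\tau|}(1-q^{-i})+o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Proof of (a). Assume first that $md\ge n/2$. Then $k_0\ge1$, and every positive $k\in\{k_0-1,k_0,k_0+1\}$ satisfies \eqref{eq.range}. By counting left or right null vectors, we see that the matrix $G$ of Theorem \ref{thm.moments} satisfies $\EE\,q^{\cork G}\le1+q^{-|t_k|}$. Theorem \ref{thm.moments} with $r=1$ and Markov's inequality give
\[
\PP(\cork S_k>0)\le\frac{\EE\,q^{\cork S_k}-1}{q-1}\le\frac{q^{-|t_k|}+e^{-c_1\beta n}}{q-1}.
\]
Since $|t_{k_0\pm1}|\ge n/2$ and $t_{k_0}=\tau$, both bounds follow from Lemma \ref{lem.type}.

Assume next that $md<n/2$. Then $k_0=0$, and by Lemma \ref{lem.type} the matrix $M(\la)$ has type $0$ as soon as $S_1$ has full row rank. The entries of $S_1$ are independent, so we can use a standard argument of Odlyzko \cite{Odl}. By Fourier inversion, a $\beta$-spread element takes each value with probability at most $(1+e^{-\beta})/2\le e^{-\beta/4}$. On a subspace of $\FF_q^N$ of codimension $i$, some $i$ coordinates are determined by the others. Hence a row of $S_1$ lies in a given subspace of codimension $i$ with probability at most $e^{-\beta i/4}$. Exposing the rows one at a time and using $t_1>n/2$, we obtain
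\[
\PP(\cork S_1>0)\le\sum_{i>n/2}e^{-\beta i/4}\le\frac5\beta\,e^{-\beta n/8}\le e^{-\beta n/16}
\]
when $C$ is large.

Proof of (b). By passing to subsequences, we may assume that $|\tau|\to\infty$ or that $|\tau|=u$ is constant. In the first case the claim follows from (a), since $\pi_{|\tau|}(0)\to1$. In the second case, by (a) and Lemma \ref{lem.type}, it suffices to prove that $\cork S_{k_0}$ converges in distribution to $\pi_u$.

The Gaussian binomial coefficient $\qb{x}{i}$, which counts the $i$-dimensional subspaces of $\FF_q^x$, is a polynomial of degree $i$ in $q^x$. If $G$ is uniformly distributed of size $(b+u)\times b$ or $b\times(b+u)$, then
\[
\EE\qb{\cork G}{i}=\qb{b}{i}q^{-(b+u)i}\longrightarrow\omega_i:=\frac{q^{-ui}}{|\mathrm{GL}_i(\FF_q)|}\le4q^{-i^2}\qquad(b\to\infty).
\]
By Theorem \ref{thm.moments}, the same limits hold with $S_{k_0}$ in place of $G$. In particular, each moment of $q^{\cork S_{k_0}}$ stays bounded. So the laws of $\cork S_{k_0}$ are tight, and every subsequential limit $\zeta$ satisfies $\EE\qb{\zeta}{i}=\omega_i$ for all $i$. The same reasoning applied to $G$ shows that $\pi_u$ has these moments too.

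It remains to see that these moments determine the law. By the $q$-binomial theorem,
\[
\mathbf 1_{\{\zeta=j\}}=\sum_{i\ge j}(-1)^{i-j}q^{\binom{i-j}{2}}\qb{i}{j}\qb{\zeta}{i}.
\]
Since $\qb{i}{j}\le4q^{j(i-j)}$, the expected modulus of the $i$th term is at most $16q^{-i^2/2}$. We may therefore take expectations term by term, which expresses $\PP(\zeta=j)$ in terms of the $\omega_i$.
\end{proof}

\begin{example}\label{ex.binary}
Let $M(\la)$ be a parity check matrix of a binary convolutional code, with independent coefficients equal to $1$ with probability $\eta\le1/2$. The Forney indices of the code are the right minimal indices of $M(\la)$. The matrix is $2\eta$-spread, because $1-2\eta\le e^{-2\eta}$. Suppose that $n$ divides $md$, and let $n\to\infty$ with $\eta n/\log^2n\to\infty$. Then all the Forney indices are equal to $md/n$ with limiting probability $\pi_0(0)\approx0.2888$. Exactly one index is one unit smaller and exactly one is one unit larger with limiting probability $\pi_0(1)\approx0.5776$. Two indices move in each direction with limiting probability $\pi_0(2)\approx0.1284$. These values depend neither on the density $\eta$, nor on the rate of the code, nor on the degree $d$.
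\end{example}

\section{Full-Sylvester-rank in characteristic zero}\label{sec.charzero}

Theorem \ref{thm.finite}-(a) allows $q$ to grow with $n$, and this leads to the extension of Koml\'os's theorem announced in the introduction. We work with the ring $\ZZ[1/2]$, which contains the integers and the binary floating point numbers, and which can be reduced modulo every odd prime.

\begin{definition}
Let $0<\eta<1$. A random element of $\ZZ[1/2]$ is $\eta$-balanced if, for every odd prime $p$, its reduction modulo $p$ takes no value with probability greater than $1-\eta$.
\end{definition}

For instance, a random sign is $1/2$-balanced, and a zero-one variable with mean $\eta\le1/2$ is $\eta$-balanced.

\begin{theorem}\label{thm.charzero}
There are absolute constants $C,c>0$ such that the following statements hold for all $m,n,d\ge1$ and every random $M(\la)\in\RR[\la]_d^{m\times(m+n)}$ whose coefficients are independent $\eta$-balanced elements of $\ZZ[1/2]$.
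\begin{itemize}
\item[\rm(a)] $M(\la)$ has full-Sylvester-rank with probability at least
\[
1-C\,\frac{\log(2n)}{\sqrt{\eta n}}.
\]
\item[\rm(b)] If $\eta n\ge C\log^2(2n)$, then, with probability at least $1-e^{-c\eta n}$, the matrix $M(\la)$ is a minimal basis with all its row degrees equal to $d$ and all its right minimal indices in $\{k_0-1,k_0,k_0+1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p$ be an odd prime, and let $\xi,\xi'$ be independent copies of the reduction of a coefficient modulo $p$. Then $\PP(\xi\ne\xi')\ge\eta$, so every nontrivial additive character $\chi$ of $\FF_p$ satisfies
\begin{equation}\label{eq.char}
|\EE\,\chi(\xi)|^2=\EE\,\mathrm{Re}\,\chi(\xi-\xi')\le1-\eta\Big(1-\cos\frac{2\pi}{p}\Big)\le1-\frac{8\eta}{p^2}.
\end{equation}
Thus the reduction of $M(\la)$ is $\beta$-spread with $\beta=\eta/p^2$. Moreover, a Sylvester matrix whose reduction has full rank has a nonzero maximal minor, and so it has full rank over $\RR$. Part (b) follows from Theorem \ref{thm.finite}-(a) with $q=3$ and from Lemma \ref{lem.type}, applied over $\FF_3$ and over $\RR$.

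To prove (a), let $x=\sqrt{\eta n}/\log(2n)$ and let $A$ be a large absolute constant. We may assume that $x\ge6A$, since otherwise the statement is trivial for $C\ge6A$. By Bertrand's postulate there is an odd prime $p$ with $x/(2A)\le p\le x/A$. Then $p\le n$ and
\[
\beta n=\frac{\eta n}{p^2}\ge A^2\log^2(2n)\ge\frac{A^2}{4}\log^2(pn).
\]
For large $A$, Theorem \ref{thm.finite}-(a) applies with $q=p$, and its exponential term is at most $1/n$. The probability that $M(\la)$ does not have full-Sylvester-rank is therefore at most
\[
\frac1{p-1}+\frac1n\le\frac{4A+2}{x}.\qedhere
\]
\end{proof}

The hypothesis of Theorem \ref{thm.charzero} is not affected by adding constants from $\ZZ[1/2]$ to the coefficients, or by multiplying them by powers of two. Consequently, one random bit per coefficient is enough to make arbitrary floating point data generic with high probability when $n$ is large.

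\begin{corollary}\label{cor.bits}
Fix any $m\times(m+n)$ polynomial matrix of degree at most $d$ with coefficients in $\ZZ[1/2]$. To each of its $(d+1)m(m+n)$ coefficients add $\pm2^h$, where the signs are independent and uniform, and $h$ is a prescribed integer that may depend on the coefficient. The resulting matrix has full-Sylvester-rank with probability at least $1-C\log(2n)/\sqrt n$, where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
The two values of each perturbed coefficient differ by a power of two, so they remain different modulo every odd prime. Apply Theorem \ref{thm.charzero}-(a) with $\eta=1/2$.
\end{proof}

With the same probability, the perturbed matrix satisfies the hypotheses of the robustness and perturbation results in \cite[Theorems 6.6 and 7.1]{VDD}. Corollary \ref{cor.bits} does not estimate the singular values that appear in those results.

The arithmetic hypothesis can be dropped for a fixed finite alphabet, at the price of losing the explicit rate.

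\begin{corollary}\label{cor.alphabet}
Fix a finite set $\mathcal A\subset\CC$ and $0<\eta<1$. Let $M(\la)\in\CC[\la]_d^{m\times(m+n)}$ have independent coefficients in $\mathcal A$, none of which takes a value with probability greater than $1-\eta$. Then the probability that $M(\la)$ has full-Sylvester-rank tends to one as $n\to\infty$, uniformly in $m$ and $d$.
\end{corollary}

\begin{proof}
By \cite[Theorem 1.1]{VWW}, given finitely many nonzero elements of the ring $\ZZ[\mathcal A]$, there are infinitely many primes $p$ for which some ring homomorphism $\ZZ[\mathcal A]\to\FF_p$ sends none of them to zero. Apply this to the nonzero differences of elements of $\mathcal A$. For each such odd prime, the image of $M(\la)$ is $(\eta/p^2)$-spread by \eqref{eq.char}. By Theorem \ref{thm.finite}-(a), the upper limit as $n\to\infty$ of the supremum over $m$ and $d$ of the probability of failure is at most $1/(p-1)$. Now let $p\to\infty$.
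\end{proof}

\begin{remark}\label{rem.sharp}
Two examples show how far the hypotheses can be relaxed.

For random signs with $m=d=1$, we have $M_0=M_1$ with probability $2^{-n-1}$, and then $M(\la)$ is not a minimal basis. So a bound on the probability of failure that is uniform in $m$ and $d$ can tend to zero only if $n\to\infty$. For signs, the exponential order in Theorem \ref{thm.charzero}-(b) is the best possible.

For zero-one coefficients with mean $\eta$ and with $m=n$, each row of $M_d$ vanishes with probability $(1-\eta)^{2n}$, independently of the others. If $\eta n\le\frac14\log n$, some row vanishes with probability tending to one, and then $M(\la)$ has no type. This holds over $\RR$ and over $\FF_2$. Thus the range of densities allowed in Theorems \ref{thm.finite} and \ref{thm.charzero} is optimal up to a factor of order $\log n$.
\end{remark}

\section{Conclusions}\label{sec.conclusions}

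We have shown that the generic structure of wide polynomial matrices persists for random coefficients from very small alphabets, provided that the null-space has large dimension $n$. In characteristic zero, matrices with independent balanced coefficients have full-Sylvester-rank with probability tending to one. Over a fixed finite field, matrices with independent and sufficiently spread coefficients are minimal bases with probability tending to one, and for $md\ge n/2$ their right minimal indices follow the universal law \eqref{eq.pi}. Both results are uniform in the number of rows and in the degree.

Several problems remain open. We do not know whether the probability of full-Sylvester-rank for random signs tends to one when $n\geq 2$ is fixed and $m$ or $d$ grows. We expect that the rate in Theorem \ref{thm.charzero}-(a) can be improved to an exponential one for signs, but our argument uses only primes below $\sqrt n$ and does not give this. Finally, we have assumed that all the coefficients are random, so state-space pencils $[\la I-A,\ B]$ and the spaces with prescribed unequal row degrees studied in \cite{DVD} are not covered.

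\end{document}
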